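# First-Order Optimal Detection of a Switching Subspace with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-CUSUM detects a switch of the principal direction by discarding the coordinate along the old direction and storing a window of the remaining data. We ask what delay is possible when a detector may keep only $m$ bits between samples. In dimension $k$, with the logarithm of the average run length proportional to $k$, we determine the minimax delay to first order throughout the range $\log k\ll m\ll k^2$. It depends on the memory only through $\eta=\min\{1,2m/(k\log_2k)\}$. With $o(k\log k)$ bits, it is optimal to use nothing but the discarded coordinate. Beyond $\frac12k\log_2k$ bits, more memory brings no first-order gain as long as it remains subquadratic. A sketched version of Subspace-CUSUM attains the optimum without knowing the angle of the switch.

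## 1. Introduction

In sensor arrays and streaming principal component analysis, an anomaly often rotates a known dominant direction of the data into an unknown one. A monitor must learn the new direction while it collects evidence that a change has occurred.

Xie, Moustakides and Xie [1] call this the *switching subspace* problem. They project out the old direction and apply Subspace-CUSUM, which estimates the new direction from a sliding window. They observe that the projection loses information. Their window must also contain at least of order $k$ vectors, hence of order $k^2$ numbers. This suggests a question: if the window cannot be stored, what should a detector keep, and what is each bit worth?

The later papers [2, 3] retain both the projection and the window. Linear-memory estimators include Oja's rule, whose high-dimensional behavior is analyzed in [4], and the block power method [5]. Optimal on-line learning curves within families of Hebbian updates go back to the statistical physics literature [6, 7]. Lower bounds for arbitrary memory-limited algorithms are known for correlation detection and sparse PCA [8, 9], but they do not identify constants. Braverman, Garg and Woodruff [10] showed that computing the majorities of many streams of $n$ random bits costs $\Omega(\log n)$ bits per stream. We know of no earlier result giving the leading constant of the delay as a function of memory in this model.

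In this paper we obtain that constant, with a converse valid for every randomized detector. Two ingredients are needed. One is a Gaussian version of the bound of [10] with the sharp constant. The other shows that subquadratic memory can extract from a block of data essentially only the Fisher information of one weighted sum.

Section 2 defines the problem and Section 3 the detector. Section 4 states the results, and Section 5 evaluates them in an example. Proofs are in the Appendix.

## 2. Subspace change-point detection with limited memory

Normalize the noise power to one and let $\rho>0$ be the known signal-to-noise ratio. The independent observations satisfy
$$
x_t\sim\mathcal N(0,I_k+\rho u_1u_1^\top)\quad(t\le\tau),\qquad
x_t\sim\mathcal N(0,I_k+\rho u_2u_2^\top)\quad(t>\tau).
$$
The unit vector $u_1$ is known, while $u_2$ and $\tau$ are not.

Choose coordinates $x_t=(z_t,y_t)\in\mathbb R\times\mathbb R^{k-1}$ with $u_1=(1,0)$, and write $y_t=Qx_t$. Up to sign, $u_2=(\cos\alpha,\,v\sin\alpha)$ with $\alpha\in(0,\pi/2]$ and $\|v\|=1$. Put $\rho_1=\rho\cos^2\alpha$ and $\rho_2=\rho\sin^2\alpha$. After the change,
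$$
z_t=\sqrt{\rho_1}\,g_t+\xi_t,\qquad y_t=\sqrt{\rho_2}\,g_tv+\zeta_t, \tag{1}
$$
where $g_t,\xi_t,\zeta_t$ are independent standard Gaussians. The reduction in [1] keeps only $y_t$.

An *$m$-bit detector* has a state $M_t$ with at most $2^m$ values. The initial state is fixed, and $M_t$ is drawn from an arbitrary time-dependent Markov kernel given $(M_{t-1},x_t)$. Computation within an update is unrestricted. The stopping time $T$ is the first visit to an absorbing alarm state.

We use Lorden's expected detection delay (EDD), maximized over directions at angle $\alpha$:
$$
\mathsf{EDD}_\alpha(T)=\sup_v\ \sup_{\tau\ge0}\ \operatorname{ess\,sup}\ \mathbb E_\tau[(T-\tau)^+\mid\mathcal F_\tau].
$$
Here $\mathcal F_\tau$ contains the data and states up to time $\tau$. Let $\mathsf{EDD}^*_\alpha$ be the infimum over $m$-bit detectors with average run length (ARL) $\mathbb E_\infty T\ge\gamma$.

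Unless stated otherwise, $\rho$ and $\alpha$ are fixed, $k\to\infty$, and
$$
\frac{\log\gamma}{k}\to\beta\in(0,\infty),\qquad \log k\ll m\ll k^2,\qquad
\min\Big\{1,\frac{2m}{k\log_2k}\Big\}\to\eta. \tag{2}
$$

## 3. Sketched Subspace-CUSUM

We replace the window by a few coarse sketches, each being one step of a block power method as in [5]. High precision is used only for the sum currently being formed.

Fix $\epsilon>0$ and integers $L,K\ge1$ and $0\le p\le K$. Split the coordinates of $y$ into $K$ nearly equal groups. Time is divided into cycles, each consisting of $\lceil\sqrt k\rceil$ pilot samples followed by $K$ segments of $\lfloor\epsilon k/K\rfloor$ samples. The detector keeps the sketches of the last $L$ cycles, initially zero.

**Pilot.** Project the pilot samples onto the span of $u_1$ and the stored sketches, viewed as vectors $(0,w)$. Compute the leading eigenpair $(\hat\lambda,\hat u)$ of their sample covariance. Let $\hat r$ be $\hat\lambda-1$ clipped to $[0,\rho]$.

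**Test.** Start from $S_0=0$ and use zero increments during pilots. During the segments, update
$$
S_t=(S_{t-1})^++\frac12\Big[\frac{\hat r}{1+\hat r}(\hat u^\top x_t)^2-\frac{\rho}{1+\rho}z_t^2+\log\frac{1+\rho}{1+\hat r}\Big]. \tag{3}
$$
Stop at $T_{\rm S}=\inf\{t:S_t\ge\log\gamma\}$.

**Sketch.** In segment $i$, the groups $i,\dots,i+p-1$ (mod $K$) are active. Add the active coordinates of
$$
(\hat u^\top x_t)\,y_t-Q\hat u \tag{4}
$$
to an accumulator, after unbiased random rounding to multiples of $1/\log k$. Reset the accumulator if its norm exceeds $k\log k$. At the end of the segment, round it to multiples of $\sqrt k/\log k$, store the result, and clear it. The sketch of the cycle is the sum of its $K$ stored vectors.

Pilot quantities are kept in an orthonormal basis of the span, with precision $k^{-2}$ and magnitude at most $k$. The increments in (3) are rounded down to multiples of $1/k$.

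**Lemma 1.** *We have $\mathbb E_\infty T_{\rm S}\ge\gamma$. The detector uses $(p/K+o(1))\frac k2\log_2k$ bits, and only $O(\log k)$ bits if $p=0$.*

## 4. Asymptotic analysis

### 4.1 Asymptotic performance

For $\|a\|^2=q\le1$, let $P_a$ be the model (1) with $v$ replaced by $a$. Define
$$
r(q)=\rho_1+\rho_2q,\qquad \phi(q)=\frac{\rho_2\,r(q)}{1+r(q)},
$$
$$
\mathsf I(q)=\frac12\Big[r(q)-\frac{\rho(1+\rho_1)}{1+\rho}+\log\frac{1+\rho}{1+r(q)}\Big].
$$
The number $\mathsf I(q)$ is the Kullback–Leibler divergence of one observation under $P_a$ from the pre-change law $P_\infty$. Both $\phi$ and $\mathsf I$ are increasing and Lipschitz, and $\mathsf I(0)>0$.

Define the learning curve $q(s)$ and the number $s^*$ by
$$
q'(s)=\eta\,(1-q(s))^2\,\phi(q(s)),\quad q(0)=0,\qquad \int_0^{s^*}\mathsf I(q(s))\,ds=\beta. \tag{5}
$$
Equivalently, $h=q/(1-q)$ satisfies $h'=\eta\phi(q)$. For $\eta=1$ this is an equation of the type found in [6, 7].

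**Proposition 1.** *Given $\delta,\alpha_0>0$, the parameters can be chosen so that $T_{\rm S}$ uses at most $m$ bits for large $k$ and, for every $\alpha\in[\alpha_0,\pi/2]$,*
$$\limsup\ \mathsf{EDD}_\alpha(T_{\rm S})/k\le s^*+\delta .$$

### 4.2 Lower bound and asymptotic optimality

The factor $\eta$ is the exact price of forming a sum in a stream.

**Lemma 2.** *Let an $m$-bit state be updated on i.i.d. standard Gaussian vectors $\omega_1,\dots,\omega_n$ of dimension at most $k$. Then*
$$
\mathbb E\big\|\mathbb E[\omega_1+\dots+\omega_n\mid M_n]\big\|^2\le nk\Big(\min\Big\{1,\frac{2m}{k\log_2n}\Big\}+\varepsilon_n\Big),
$$
*where $\varepsilon_n\to0$ depends only on $n$.*

No algorithm can learn faster than the curve in (5), or collect evidence faster than that curve allows.

**Proposition 2.** *Fix $s>0$.*

*(a) Let $v$ be uniform on the sphere and $\tau=0$. Every unit vector $\hat v$ computed from an $m$-bit state after $\lfloor sk\rfloor$ samples satisfies $\limsup\mathbb E(\hat v^\top v)^2\le q(s)$.*

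*(b) If $\int_0^s\mathsf I(q(s'))\,ds'<\beta$, then $\liminf\mathsf{EDD}_\alpha^*/k\ge s$.*

**Theorem 1.** *Under (2), $\ \mathsf{EDD}^*_\alpha=(s^*+o(1))\,k$.*

*Proof.* Lemma 1 and Proposition 1 give the upper bound as $\delta\downarrow0$. Proposition 2(b) gives the lower bound as $s\uparrow s^*$. ∎

If $m=o(k\log k)$, the optimal delay is asymptotic to $\log\gamma/\mathsf I(0)$. It is attained with $p=0$, in which case the detector reads only $z_t$. For $m\ge\frac12k\log_2k$, the first-order delay is the same for all subquadratic $m$.

The proof of Proposition 2 does not use the relation $\rho=\rho_1+\rho_2$. Replacing $\rho$ and $\rho_1$ by zero while keeping $\rho_2$ describes a detector that sees only $y_t$, and gives $q\equiv0$ and $\mathsf I(0)=0$. Under (2), every detector that starts with the projection of [1] therefore has $\mathsf{EDD}_\alpha/k\to\infty$. The projection costs an unbounded factor.

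The restriction to subquadratic memory is necessary up to logarithms.

**Proposition 3.** *Let $0<\alpha<\pi/2$, $(\log\gamma)/k\to\beta$ and $m\ge k^2\log^2k$. Then $\limsup\mathsf{EDD}^*_\alpha/k$ is strictly smaller than the value of $s^*$ at $\eta=1$.*

We do not determine the optimal delay for $m$ of order $k^2$.

## 5. Numerical examples

Take $\rho=1$, $\alpha=\pi/4$ and $\beta=1$. The learning curve is then given by $\eta s=4h+\log(1+2h)$. The entries below are evaluations of the limiting formulas, not simulations.

| Detector | Limit of EDD$/k$ |
|---|---|
| Optimal, $\log k\ll m\ll k\log k$ | 53.1 |
| Optimal, $m=\frac18k\log_2k$ | 21.2 |
| Optimal, $m=\frac14k\log_2k$ | 17.2 |
| Optimal, $\frac12k\log_2k\le m\ll k^2$ | 14.2 |
| Stored window (bound from the proof of Proposition 3) | 13.9 |
| CUSUM with known $u_2$ | 8.0 |
| CUSUM with known $u_2$, after projection | 21.2 |

In this example, $\frac14k\log_2k$ bits already beat the projected CUSUM that is told the new direction.

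## Appendix

We write $\mathsf D$ for divergence, $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for constants independent of $k$. We use three standard facts.

**(F1)** [11] Any law $P$ can be coupled with $\mathcal N(0,\varsigma^2I)$ at mean squared distance at most $2\varsigma^2\mathsf D(P\|\mathcal N(0,\varsigma^2I))$. The same quantity therefore bounds the squared norm of the mean of $P$.

**(F2)** [12, 13] Let $v$ be bounded and let $\zeta$ be standard Gaussian, independent of $(v,A)$. Let $\psi(\lambda)$ be the minimum mean squared error for $v$ given $A$ and $W=\sqrt\lambda v+\zeta$. Then
$$
I(v;W\mid A)=\tfrac12\int_0^\lambda\psi,\qquad -\psi'(\lambda)=\mathbb E\|\operatorname{Cov}(v\mid A,W)\|_F^2 .
$$
Two such observations with independent noises are equivalent to one whose parameter is the sum of theirs.

**(F3)** A standard Gaussian matrix with both dimensions at most $n$ has operator norm $O(\sqrt n)$ in every fixed $L^p$.

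### Proof of Lemma 1

The increment in (3) is a log-likelihood ratio whose parameters depend only on the past. Hence the rounded increments $\ell_t$ satisfy $\mathbb E_\infty[e^{\ell_t}\mid\mathcal F_{t-1}]\le1$. Put $R_0=0$ and $R_t=(1+R_{t-1})e^{\ell_t}$. Then $R_t-t$ is a supermartingale and $R_t\ge e^{S_t}$ for $t\ge1$. Optional stopping gives the ARL bound.

By volume, for $R\ge1$ at most $(CR)^d$ points of $\mathbb Z^d$ have norm at most $R\sqrt d$. For the accumulator, $d\sim pk/K$ and $R=O(\sqrt k\log^2k)$, which gives the leading term. Each of the at most $(L+1)K$ stored vectors has $R=O(\log^2k)$ and costs $O(k\log\log k)$ bits. All other quantities cost $O(\log k)$ bits. ∎

### Proof of Proposition 1

Let $\eta'=p/K$, with $0<\eta'<\eta$, or $\eta'=0$ if $\eta=0$. The memory constraint follows from Lemma 1.

Put $\theta=\sqrt\rho\,u_2$ and number the complete post-change cycles $j=0,\dots,L$. Let $\tilde q_j$ be the squared norm of the projection of $v$ onto the sketches available in cycle $j$. All $o_P(1)$ terms below are uniform in $v$ and in the state at the change.

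On a space of dimension at most $L+1$, the projected pilot data have identity covariance plus a spike of size $r(\tilde q_j)$. Their sample covariance is consistent, so comparison of Rayleigh quotients gives
$$
\hat r=r(\tilde q_j)+o_P(1),\qquad(\hat u^\top\theta)^2=r(\tilde q_j)+o_P(1).
$$
By Chebyshev's inequality, the increments in (3) over cycle $j$ sum to $\epsilon k(\mathsf I(\tilde q_j)+o_P(1))$.

Suppose $p>0$. Given the pilot, the vectors (4) have mean $\sqrt{\rho_2}(\hat u^\top\theta)v$. Their covariance is $(1+(\hat u^\top\theta)^2)I$ plus a bounded matrix of rank at most two, and their norms have fourth moment $O(k^2)$. By Doob's inequality, the accumulator overflows with probability $o(1)$. The total rounding error has norm $O_P(k/\log k)$. Hence the sketch $w_j$ satisfies
$$
w_j/k=b_jv+n_j+o_P(1),\qquad b_j=\eta'\epsilon\sqrt{\rho_2}\,\hat u^\top\theta .
$$
Given the past and the pilot, $n_j$ is centered with covariance at most $CI/k$. Its squared norm has mean $\nu_j+o(1)$ and variance $O(1/k)$, where $\nu_j=\eta'\epsilon(1+(\hat u^\top\theta)^2)$. Thus $v,n_0,n_1,\dots$ are asymptotically orthogonal.

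Set
$$
H_j=\sum_{i<j}\frac{b_i^2}{\nu_i}=\eta'\epsilon\sum_{i<j}\phi(\tilde q_i)+o_P(1),\qquad
w=\frac1{1+H_j}\sum_{i<j}\frac{b_iw_i}{k\nu_i}.
$$
Since $w$ lies in the span of the sketches,
$$
\tilde q_j\ge2v^\top w-\|w\|^2=\frac{H_j}{1+H_j}+o_P(1).
$$
By monotonicity of $\phi$ and induction, $\tilde q_j\ge\bar q_j-o_P(1)$, where $\bar q_j$ comes from the Euler scheme of step $\epsilon$ for $h'=\eta'\phi(h/(1+h))$, $h(0)=0$. This also holds, trivially, for $p=0$.

For $\alpha\ge\alpha_0$, the value $\mathsf I(0)$ is bounded below and $s^*\le\beta/\mathsf I(0)$. The Euler scheme converges uniformly in $\alpha$ on bounded intervals. We can therefore choose $\eta'$, $\epsilon$ and $L$ so that every such $\alpha$ has a $j\le L$ with
$$
\epsilon\sum_{i<j}\mathsf I(\bar q_i)>\beta,\qquad(j+1)\epsilon\le s^*+\delta .
$$
From any state, an alarm then occurs within $j+1$ cycle lengths with probability $1-o(1)$. Applying this to successive periods bounds the expected delay by $(j+1)\epsilon k(1+o(1))$. ∎

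### Proof of Lemma 2

Set $\omega_t=0$ outside $1,\dots,n$, and keep the state constant before time $0$ and after time $n$. Let $\mu_t=\mathbb E[\sum_{i\le t}\omega_i\mid M_t]$ and $V=\mathbb E\|\mu_n\|^2=\nu nk$. Clearly $\nu\le1$. Define
$$
A(l)=\sum_{t\in\mathbb Z}\mathbb E\|\mu_t-\mu_{t-l}\|^2,\qquad
c(l)=\sum_{i=1}^n\mathbb E\langle\mu_{i+l-1}-\mu_{i-1},\omega_i\rangle,
$$
$$
\Gamma(l)=\sum_{i=1}^n\mathbb E\big\|\mathbb E[\omega_i\mid M_{i-1},M_{i+l-1}]\big\|^2 .
$$

We bound $\Gamma$ from above by the information cost of [10]. For $i\le t$, the Markov property gives
$$
I(\omega_i;M_{i-1},M_t)=I(\omega_i;M_t\mid M_{i-1})\le H(M_t\mid M_{i-1})-H(M_t\mid M_i).
$$
For each $t$, these terms sum to at most $m\log2$. By (F1), for every $N$,
$$
\sum_{l=1}^N\Gamma(l)\le2(n+N)\,m\log2. \tag{6}
$$

The Markov property also gives $\mu_t=\mathbb E[\mu_{t-l}+\sum_{t-l<i\le t}\omega_i\mid M_t]$. Take the expected inner product with $2\mu_t$ and sum over $t$. Since $\omega_i$ is independent of earlier states,
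$$
lV+A(l)=2\sum_t\mathbb E\Big\langle\mu_t-\mu_{t-l},\sum_{t-l<i\le t}\omega_i\Big\rangle=2\sum_{l'=1}^lc(l'). \tag{7}
$$
The middle expression is at most $2\sqrt{A(l)\,lnk}$. Consequently
$$
A(1)\le4nk,\qquad A(N)\ge N\nu^2nk/4 .
$$
Differencing (7) gives $2c(l)=V+A(l)-A(l-1)$. The inequality $(x+y)^2\ge4xy$ and Cauchy–Schwarz now yield
$$
V\,\big(A(l)-A(l-1)\big)\le c(l)^2\le A(l)\,\Gamma(l). \tag{8}
$$

Let $\kappa=\log n$, $N=\lfloor n/\kappa\rfloor$ and $F(l)=\max\{A(l),4\kappa^2nk\}$. Suppose $F(l)>F(l-1)$. Since $\sqrt{A(l)}\le\sqrt{A(l-1)}+\sqrt{A(1)}$, the ratio $\chi=F(l-1)/F(l)$ is at least $(1-1/\kappa)^2$. By (8),
$$
\Gamma(l)\ge V(1-\chi)\ge V\chi\log(1/\chi).
$$
Summing over these $l\le N$ and using (6), we obtain
$$
2(1+1/\kappa)\,m\log2\ \ge\ \nu k\,(1-1/\kappa)^2\log\frac{N\nu^2}{16\kappa^2}.
$$
Either $\nu<1/\kappa$, or the last logarithm is $(1-o(1))\log n$. The lemma follows in both cases. ∎

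### Proof of Proposition 2

Let $v$ be uniform, and feed post-change data to the detector from a fixed initial state. We track the Fisher information of its states, as is done for distributed estimation in [14].

Let $\ell=\lceil\log k\rceil$ and let $B\sim\max\{\sqrt m,k/\log k\}$ be a multiple of $\ell$. Then
$$
m/k\ll B\ll k,\qquad\log B\sim\log k .
$$
Divide the data into $J=\lceil sk/B\rceil$ blocks of length $B$.

As in [13], we give the analyst a weak extra observation $W=\sqrt\lambda\,v+\zeta_0$. Here $\lambda$ is independent and uniform on $[0,\Lambda]$, with $\Lambda=\sqrt{Bk}$. The detector does not see $W$. Put
$$
\mathcal H_j=(\lambda,W,M_B,\dots,M_{jB}),\qquad a_j=\mathbb E[v\mid\mathcal H_j],\qquad q_j=\|a_j\|^2 .
$$
All error terms below are uniform in $j\le J$. For fixed $j$, write $a=a_j$ and denote the next block by $X=(z,Y)$. Thus $Y=\sqrt{\rho_2}\,vg^\top+Z$, with $g\in\mathbb R^B$ and $Z$ a standard Gaussian matrix. Write $M$ for the state at the end of this block.

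**Step 1: the next block is close to the model $P_a$.** We claim that
$$
\mathbb E\|\operatorname{Cov}(v\mid\mathcal H_j)\|_F^2\le1/\Lambda,\qquad
\mathbb E\,\mathsf D\big(P_{g,X\mid\mathcal H_j}\,\|\,P_a^{\otimes B}\big)=o(B), \tag{9}
$$
where $P_a$ here includes the latent amplitude $g$.

Apply (F2) with $A=(M_B,\dots,M_{jB})$. The function $\psi$ is nonincreasing with values in $[0,1]$. Averaging over $\lambda$ gives the first bound, as well as $\mathbb E[\psi(\lambda)-\psi(\lambda+x)]\le x/\Lambda$.

The pair $(g,z)$ has the same law in both models. Given this pair, the models differ only in $Yg/\|g\|$, which is a Gaussian observation of $v$, respectively $a$, with parameter $\Delta=\rho_2\|g\|^2$. The mean divergence therefore equals
$$
\mathbb E\Big[\frac\Delta2\|v-a\|^2\Big]-I(v;Y\mid\mathcal H_j,g)
=\frac12\,\mathbb E\int_0^\Delta[\psi(\lambda)-\psi(\lambda+x)]\,dx\le\frac{CB^2}{\Lambda}.
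$$
This proves (9). Its first part also gives
$$
\mathbb E(a_j^\top v-q_j)^2=o(1). \tag{10}
$$

**Step 2: the score.** Let $U_j$ be the spherical gradient of the log posterior density given $\mathcal H_j$, evaluated at $v$. Then $\mathbb E\|U_0\|^2\le\Lambda k=o(k^2)$. Differentiating the Gaussian likelihood under the integral gives
$$
d_j:=U_{j+1}-U_j=\sqrt{\rho_2}\,(I-vv^\top)\,\mathbb E[Zg\mid v,\mathcal H_j,M]. \tag{11}
$$
We will show that
$$
\mathbb E\big[\|d_j\|^2\mid v,\mathcal H_j\big]\le Bk\,\big(\eta\phi(q_j)+\delta_j\big),\qquad\mathbb E|\delta_j|=o(1). \tag{12}
$$

Put $r=r(q_j)$, $\theta_a=(\sqrt{\rho_1},\sqrt{\rho_2}\,a)$, $\hat g=X^\top\theta_a/(1+r)$ and $e=g-\hat g$. Under $P_a^{\otimes B}$, the law of $e$ given $X$ is $\mathcal N(0,I_B/(1+r))$. Let $\Pi$ project onto $a^\perp$. Then
$$
Zg=\Pi Z\hat g+\Pi Ye+\big[(I-\Pi)Zg-\sqrt{\rho_2}\,(g^\top e)\,\Pi v\big]. \tag{13}
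$$
The bracket has mean square $O(B^2)=o(Bk)$. We treat the other two terms in turn.

**Step 3: the weighted sum.** Condition on $(v,\mathcal H_j)$. The entries of $\hat g$ are i.i.d. $\mathcal N(0,\varsigma^2)$, where
$$
\varsigma^2=\frac{r+(\rho_1+\rho_2a^\top v)^2}{(1+r)^2}.
$$
By (10), $\rho_2\varsigma^2-\phi(q_j)\to0$ in $L^1$. Moreover, $\hat g$ is a function of $(g,z,(I-\Pi)Z)$, which is independent of $\Pi Z$.

Split the block into $n=B/\ell$ batches of length $\ell$. For batch $i$, put
$$
\omega_i=\Pi Z^{(i)}\hat g^{(i)}/\|\hat g^{(i)}\| .
$$
These vectors are i.i.d. standard Gaussian on $a^\perp$. Each batch is a function of $\omega_i$ and of fresh variables independent of it. Hence the states at the ends of batches satisfy the hypothesis of Lemma 2.

The sum $\Pi Z\hat g=\sum_i\|\hat g^{(i)}\|\omega_i$ differs from $\varsigma\sqrt\ell\sum_i\omega_i$ by $O(nk)=o(Bk)$ in mean square. Since $\log n\sim\log k$, Lemma 2 gives
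$$
\mathbb E\Big[\big\|\mathbb E[\Pi Z\hat g\mid v,\mathcal H_j,M]\big\|^2\,\Big|\,v,\mathcal H_j\Big]\le Bk\,(\eta\varsigma^2+o(1)). \tag{14}
$$

**Step 4: the residual cannot be remembered.** Let $(v^1,g^1)=(v,g)$. Draw $(v^i,g^i)$ for $i=2,\dots,B$ independently from the posterior given $(\mathcal H_j,X)$. The state $M$ is conditionally independent of $(v,g)$ given $(\mathcal H_j,X)$. All $B$ pairs are therefore conditionally i.i.d. given $(\mathcal H_j,X,M)$.

Let $\mathcal R$ denote this list of pairs, and put
$$
\bar Y=\mathbb E[\Pi Y\mid\mathcal H_j,M,\mathcal R,z,a^\top Y].
$$
Let $\mathcal N$ be the standard Gaussian law of a block. By (F1) and the chain rule,
$$
\begin{aligned}
\tfrac12\mathbb E\|\bar Y\|_F^2&\le\mathbb E\,\mathsf D(P_{X\mid\mathcal H_j,M,\mathcal R}\|\mathcal N)\\
&\le\mathbb E\,\mathsf D(P_{X\mid\mathcal H_j}\|\mathcal N)+B\,I(X;v,g\mid\mathcal H_j)+m\log2 .
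\end{aligned}
$$
The second line uses conditional independence of the pairs. Its divergence and its mutual information are each at most $\mathbb E\,\mathsf D(P_{X\mid v,g}\|\mathcal N)=(\rho_1+\rho_2)B/2$. Together with Jensen's inequality and (F3), this gives
$$
\mathbb E\|\bar Y\|_F^2\le C(B^2+m)=o(Bk),\qquad\mathbb E\|\bar Y\|^2\le Ck .
$$

Let $E$ be the $B\times B$ matrix with columns $e^i=g^i-\hat g$. By (9), the chain rule and (F1), we can couple its columns independently, given $(\mathcal H_j,X)$, with $\mathcal N(0,I_B/(1+r))$ vectors. This gives $E=G+E'$ with
$$
\mathbb E\|G\|^2\le CB,\qquad\mathbb E\|E'\|_F^2=o(B^2).
$$
Both $v$ and $e^1$ are measurable with respect to the conditioning that defines $\bar Y$. The tower property and exchangeability yield
$$
\begin{aligned}
\mathbb E\big\|\mathbb E[\Pi Ye\mid v,\mathcal H_j,M]\big\|&\le\mathbb E\|\bar Ye^1\|\le B^{-1/2}\,\mathbb E\|\bar YE\|_F\\
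&\le B^{-1/2}\,\mathbb E\big[\|\bar Y\|_F\|G\|+\|\bar Y\|\,\|E'\|_F\big]=o(\sqrt{Bk}).
\end{aligned}
$$
Also $\mathbb E\|\Pi Ye\|^4\le C(Bk)^2$. Interpolation between $L^1$ and $L^4$ shows that $\mathbb E[\Pi Ye\mid v,\mathcal H_j,M]$ has mean square $o(Bk)$. With (11), (13) and (14), this proves (12).

**Step 5: the learning curve.** Condition on $(v,\mathcal H_j)$. By (11), the increment $d_j$ has mean zero, covariance at most $\rho_2BI$, and fourth moment at most $C(Bk)^2$. In particular $\mathbb E\|U_j\|^2\le Ck^2$. Therefore
$$
\|U_j\|^2-\|U_0\|^2-\sum_{i<j}\mathbb E\big[\|d_i\|^2\mid v,\mathcal H_i\big]
$$
is a martingale with second moment at most $CJB^2k^2=o(k^4)$.

We next use a spherical form of the van Trees inequality. Linear functions on the unit sphere of $\mathbb R^{k-1}$ are Laplace eigenfunctions with eigenvalue $-(k-2)$. Integration by parts against the posterior and Cauchy–Schwarz give
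$$
(k-2)q_j=\mathbb E\big[\langle(I-vv^\top)a_j,U_j\rangle\mid\mathcal H_j\big]
\le\sqrt{(q_j-q_j^2)\,\mathbb E[\|U_j\|^2\mid\mathcal H_j]} .
$$
Combining this with (12) and the martingale bound, $h_j=q_j/(1-q_j)$ satisfies
$$
h_j\le\frac Bk\sum_{i<j}\eta\phi(q_i)+\delta_j',\qquad\mathbb E|\delta_j'|=o(1).
$$
The function $h\mapsto\phi(h/(1+h))$ is increasing and Lipschitz. Applying the discrete Gronwall inequality to $\mathbb E(h_j-h(jB/k))^+$ gives
$$
\max_{j\le J}\ \mathbb E\big(q_j-q(jB/k)\big)^+\to0. \tag{15}
$$

For part (a), freeze the state after time $\lfloor sk\rfloor$. Then
$$
\mathbb E[(\hat v^\top v)^2\mid\mathcal H_J]\le q_J+\|\operatorname{Cov}(v\mid\mathcal H_J)\|_F,
$$
and the claim follows from (9) and (15).

**Step 6: the delay.** We use the change-of-measure reduction of [15]. Let $N=JB$ and suppose $\mathbb E_\infty T\ge\gamma$. There are a time $\tau$ and a non-alarm state, reached then with positive probability, from which a false alarm within $N$ steps has probability at most $N/\gamma$. Otherwise,
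$$
\mathbb E_\infty T\le N\sum_{i\ge0}\mathbb P_\infty(T>iN)<\gamma .
$$
Place the change at this time and apply Steps 1–5 from this state.

Let $\mathbb P$ be the resulting law of $\mathcal H_J$. Under $\mathbb Q$, give $(\lambda,W)$ the same marginal, but drive the states independently by pre-change data. Then
$$
\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{j<J}L_j,\qquad
L_j=\log\frac{\mathbb P(M\mid\mathcal H_j)}{\mathbb P_\infty(M\mid M_{jB})}.
$$
Compare $L_j$ with the log-likelihood ratio of the entire block,
$$
\tilde L_j=\log\frac{dP_{X\mid\mathcal H_j}}{dP_a^{\otimes B}}(X)+\log\frac{dP_a^{\otimes B}}{dP_\infty^{\otimes B}}(X).
$$
Since $\mathbb E\,e^{L_j-\tilde L_j}=1$, we have $\mathbb E(L_j-\tilde L_j)^+\le1$.

The positive part of a log-likelihood ratio has mean at most the divergence plus one. By (9), this is $o(B)$ for the first term of $\tilde L_j$. Given $(v,\mathcal H_j)$, the second term is a sum of $B$ i.i.d. variables with bounded variance and mean $\mathsf I(q_j)+O(|a^\top v-q_j|)$. By (10) and (15),
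$$
\log\frac{d\mathbb P}{d\mathbb Q}\le k\int_0^s\mathsf I(q(s'))\,ds'+o_P(k).
$$
Choose $\beta'$ strictly between this integral and $\beta$. Then
$$
\mathbb P(\text{alarm within }N\text{ steps})\le o(1)+e^{k\beta'}N/\gamma\to0 .
$$
The expected delay from the chosen state, averaged over $v$, is at least $(1-o(1))sk$. This proves part (b). ∎

### Proof of Proposition 3

We use the following consequence of [16]. Consider $n\sim sk$ Gaussian samples whose covariance is a positive definite finite-rank perturbation of the identity with fixed eigenvalues. Suppose its largest eigenvalue $1+\lambda$ is simple, with unit eigenvector $f$, and $s\lambda^2>1$. For every deterministic unit vector $w$, the leading sample eigenvector satisfies
$$
(w^\top\hat f)^2=\frac{s\lambda^2-1}{s\lambda^2+\lambda}\,(w^\top f)^2+o_P(1).
$$

Take $\mu\in(0,1)$ and $\lambda=\rho_2/\mu$. Apply this result to $(cz_t,y_t)$, where
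$$
c^2=\frac{(1+\lambda)(\lambda-\rho_2)}{(1+\rho_1)\lambda-\rho_2}.
$$
A two-by-two calculation shows that the top eigenvalue is $1+\lambda$, with eigenvector $(f_0,f_1v)$ and
$$
f_1^2=\frac{(1+\lambda)\rho_1\rho_2}{\rho_1\rho_2+\rho_1\lambda^2+(\lambda-\rho_2)^2}.
$$
The squared cosine between $Q\hat f$ and $v$ thus tends to $H/(1+H)$ whenever $H>0$, where
$$
H=H(s,\mu)=\frac{s\rho_2-\mu^2/\rho_2}{1+(1-\mu)^2/\rho_1+\mu^2/\rho_2}.
$$
Let $H^*(s)=\sup_\mu H(s,\mu)$, a continuous function of $s$. For $h>0$ and $q=h/(1+h)$, the inequality $H^*(s)>h$ is equivalent to
$$
s\rho_2>h+\min_\mu\Big[\frac{h(1-\mu)^2}{\rho_1}+\frac{(1+h)\mu^2}{\rho_2}\Big]=h+\frac h{r(q)},
$$
that is, to $s\phi(q)>h$. For $\eta=1$, strict monotonicity gives $h(s)=\int_0^s\phi(q(s'))\,ds'<s\phi(q(s))$. Hence $H^*(s)>h(s)$ for every $s>0$.

Now modify the detector of Section 3. Replace its sketches by the vectors $Q\hat f$ computed from the last $1,\dots,L$ cycles of raw data, each with its best $\mu$ for the given $\alpha$. Storing these data to precision $k^{-3}$, truncated at magnitude $k$, takes $O(k^2\log k)$ bits. It changes the isolated leading eigenvectors by $o_P(1)$.

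The ARL bound is unchanged. The proof of Proposition 1 applies with $\bar q_j=H^*(j\epsilon)/(1+H^*(j\epsilon))$. As $\epsilon\to0$ with $L\epsilon$ large enough, the bound on the delay divided by $k$ tends to the root $s$ of
$$
\int_0^s\mathsf I\Big(\frac{H^*(s')}{1+H^*(s')}\Big)\,ds'=\beta .
$$
Since $\mathsf I$ is strictly increasing, this root is smaller than $s^*$. ∎
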